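# Sharp Auto-Regressive Identification of Networks with Marginally Stable Latent Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares auto-regressive (LSAR) estimate of the transfer function among the measured nodes of a stable linear network. Nozari, Zhao, and Cortés proved that it is consistent in the $H_\infty$-norm if the latent subnetwork is Schur stable, with constants that degenerate as the latent stability margin vanishes. We prove that it is consistent if and only if the latent spectral radius is at most one. Throughout this range, the limiting error at every model order $\tau$ is at most $9n_l^2\|T'\|_\infty/\tau$, where $n_l$ is the number of latent nodes and $T'$ is the derivative of the transfer function. No other feature of the network enters the bound, and the factor $n_l^2/\tau$ is optimal. We also prove finite-sample bounds, free of the latent margin, for the transfer function and for the direct links. Explicit examples establish the sharpness claims.

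## I. Introduction

In most networks only some nodes, called *manifest*, can be measured. A common practice is to fit an auto-regressive (AR) model to them and let its lags absorb the effect of the remaining, *latent*, nodes. The usual justification is that the latent nodes forget their past geometrically. A stable network need not have this property: a hidden integrator or oscillator may be stabilized only by feedback through the manifest nodes. The AR expansion of the measurements then has coefficients that do not decay, and truncation arguments fail. This paper determines when, and how fast, least squares still recovers the manifest transfer function.

*Literature review.* Our starting point is the main theorem of Nozari, Zhao, and Cortés [1, Thm. IV.4]. If the adjacency matrix $A$ and its latent block $A_{22}$ are both Schur stable, it bounds the infinite-data $H_\infty$ error by
$$(\bar\beta\tau^2+\bar\gamma)\bar\rho^{\,\tau},\qquad \tau\ge\tau_0,\quad \rho(A_{22})<\bar\rho<1, \tag{1}$$
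with network-dependent $\bar\beta,\bar\gamma,\tau_0$. Under the corresponding strict minimum-phase condition, $H_\infty$ consistency of long autoregressions was studied in [2]. Geometric convergence of the predictor coefficients follows from Baxter's inequality [3], and [4] gives their exact asymptotics for vector ARMA processes. The finite-sample analyses [5], [6] also assume a geometrically decaying predictor.

Less is known when the spectral density is singular on the unit circle. For scalar processes, [7] determines the decay of the prediction error and [8] studies the estimated AR coefficients. The closest work is [9], which gives asymptotics on the whole circle for the prediction polynomials of a fixed scalar weight with algebraic singularities. The order $1/\tau$ for a fixed network with one manifest node can be extracted from it, and we do not claim that case as new. Its constants depend on the weight, including the separation of its zeros. We know of no earlier $H_\infty$ rate for singular matrix densities, nor of a bound that is uniform in the location of the zeros.

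Our proofs borrow several ideas. Updating a finite-window state estimate by forward and backward residuals underlies Lindquist's fast filtering algorithm [10]. Small polynomials with a prescribed zero are due to Halász [11], and the extremal one to Lachance, Saff, and Varga [12]. Scalar one-sided reproducing filters, of which our Lemma A.1 is a matrix version, are studied in [13]. Bounding a coefficient through the rank of a Hankel matrix is a classical device.

*Statement of contributions.* Our first contribution is an exact formula for the error of the limiting LSAR model. It yields our main result, Theorem III.4, which:

- characterizes consistency;
- bounds the error with an absolute constant and no stability margin;
- removes $\tau^2$, $\bar\rho$, and $\tau_0$ from (1).

A corollary treats latent nodes that receive inputs. Our second contribution, Theorem IV.4, replaces the infinite-data limit by a high-probability bound for sub-Gaussian inputs. Finally, we show that the constant $9$ in the main bound cannot be replaced by one below $1/7$, for any number of latent nodes.

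*Notation.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ for the spectral norm, Frobenius norm, and spectral radius. Transfer functions are written in the variable $w=z^{-1}$, and $\mathsf d$ is the unit delay. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ refer to the unit circle with normalized measure. For random vectors, $\langle X,Z\rangle=\mathbb E[XZ^*]$. For a scalar random variable, $\|X\|^2=\langle X,X\rangle$. All spans are complex and closed.

## II. Problem formulation

As in [1], the network has $n_m\ge1$ manifest nodes and $n_l\ge 1$ latent nodes that receive no input. With $n=n_m+n_l$, its dynamics are
$$x(k+1)=Ax(k)+Bu_m(k),\qquad y(k)=Cx(k), \tag{2}$$
where
$$x=\begin{bmatrix}x_m\\x_l\end{bmatrix},\quad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad B=C^T=\begin{bmatrix}I\\0\end{bmatrix}.$$

**Assumption II.1.** The matrix $A$ satisfies $\rho(A)<1$. The vectors $u_m(k)$ are i.i.d. with mean zero and covariance $I$.

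This assumption is in force throughout, and it places no separate condition on $A_{22}$. Set $v(k)=u_m(k-1)$, $J=[0\;\;I_{n_l}]^T$, and
$$\Psi(w)=C(I-wA)^{-1},\qquad G=\Psi B,\qquad T(w)=wG(w).$$
Then $T$ is the manifest transfer function. The Schur complement formula gives
$$\det G(w)=\det(I-wA_{22})/\det(I-wA). \tag{3}$$

Given $y(1),\dots,y(N)$, the LSAR matrices $\hat A_0,\dots,\hat A_{\tau-1}$ minimize
$$\sum_{k=\tau+1}^N|\hat P(\mathsf d)y(k)|^2,\qquad \hat P(w)=I-\sum_{i=0}^{\tau-1}\hat A_iw^{i+1}.$$
The estimate of $T$ is $T_{ye}=w\hat P^{-1}$.

**Problem II.2 (Identification without a latent stability margin).** Determine when and how fast
$$\mathcal E_\tau=\big\|\operatorname{plim}_{N\to\infty}T_{ye}-T\big\|_\infty$$
tends to zero, and bound $\|T_{ye}-T\|_\infty$ for finite $N$.

The initial state does not affect the limit, so we work with the stationary solution $y=G(\mathsf d)v$. The *symbol* of a process $g(\mathsf d)v$, or of its value at time $0$, is the function $g$.

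Let $\mathcal Y[i,j]$ be the span of the entries of $y(i),\dots,y(j)$. These entries are linearly independent, because $y(k)-v(k)$ depends only on earlier inputs. By (2), the following congruences hold modulo $\mathcal Y[i,j]$:
$$\begin{aligned}x(k)&\equiv JA_{22}^{k-i}x_l(i), && i\le k\le j,\\ v(k)&\equiv-A_{12}A_{22}^{k-1-i}x_l(i), && i<k\le j.\end{aligned} \tag{4}$$

Let $e(k)=P(\mathsf d)y(k)$ be the residual of $y(k)$ after projection on $\mathcal Y[k-\tau,k-1]$. Let $b(k)=\tilde P(\mathsf d)y(k)$ be the residual of $y(k-\tau)$ after projection on $\mathcal Y[k-\tau+1,k]$. Denote their covariances by $\Sigma$ and $\tilde\Sigma$. The covariance of $e(k)-v(k)$ is $\Sigma-I$, so $\Sigma\succeq I$.

We use the following classical facts [14], [15]. They hold whenever $\tau+1$ consecutive samples have a positive definite covariance matrix.

- **(F1)** $Q=P^{-1}$ has no poles in $|w|\le1$.
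- **(F2)** $\|qG\|_2=\|qQ\Sigma^{1/2}\|_2$ for every row polynomial $q$ of degree at most $\tau$. That is, the AR model matches the covariances of $y$ up to lag $\tau$.
- **(F3)** $\Theta=\tilde\Sigma^{-1/2}\tilde PQ\Sigma^{1/2}$ is unitary on $|w|=1$, and $\det\tilde\Sigma=\det\Sigma$.

By the ergodic theorem, $\hat P\to P$ almost surely. Hence (F1) gives $\mathcal E_\tau=\|Q-G\|_\infty$.

## III. Sharp asymptotic identification of the manifest transfer function

In this section we bound $Q-G$ without expanding $G^{-1}$, which may be unbounded on the circle. The first step expresses the error through two covariances of the network state.

**Proposition III.1 (Exact error formula).** Let $\zeta=\Sigma^{-1}e(0)-v(0)$ and $\beta=\tilde\Sigma^{-1/2}b(0)$. Then
$$Q-G=\Psi\,\langle x(0),\zeta\rangle-\Psi\,\langle x(0),\beta\rangle\,\Theta\,\Sigma^{-1/2}. \tag{5}$$
Moreover, $\zeta\perp\mathcal Y[-\tau,0]$ with $\langle\zeta,\zeta\rangle=I-\Sigma^{-1}$, and $\beta\perp\mathcal Y[1-\tau,0]$ with $\langle\beta,\beta\rangle=I$.

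*Proof.* Write the projection of $x(k)$ on $\mathcal Y[k-\tau+1,k]$ as $\hat x(k)=F(\mathsf d)y(k)$. Then $CF=I$. Project $x(0)$ on
$$\mathcal Y[-\tau,0]=\mathcal Y[1-\tau,0]\oplus\operatorname{span}\beta=\mathcal Y[-\tau,-1]\oplus\operatorname{span}e(0).$$
With $L=\langle x(0),\beta\rangle$ and $K=\langle x(0),e(0)\rangle\Sigma^{-1}$, the two decompositions give
$$\hat x(0)+L\beta=A\hat x(-1)+Ke(0).$$
By linear independence, this is the polynomial identity
$$(I-wA)F=KP-L\tilde\Sigma^{-1/2}\tilde P.$$
Multiplying by $\Psi$ on the left and by $Q$ on the right yields $Q=\Psi K-\Psi L\Theta\Sigma^{-1/2}$. Subtracting $G=\Psi\langle x(0),v(0)\rangle$ proves (5).

The claims about $\zeta$ follow from $\langle y(0),e(0)\rangle=\Sigma$ and $\langle y(0),v(0)\rangle=\langle e(0),v(0)\rangle=I$. Those about $\beta$ hold by definition. ∎

The derivative of $T$ enters as follows. Fix $|w|=1$ and a unit vector $a$, and let $X(k)=a^*\Psi(w)x(k)$. By the resolvent identity, the symbol of $X$ at the point $s$ is
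$$a^*C(I-wA)^{-1}(I-sA)^{-1}B=a^*\frac{T(w)-T(s)}{w-s}.$$
Integrating $T'$ along the chord from $s$ to $w$ bounds this by $\|T'\|_\infty$. Therefore, for all scalars $m_j$,
$$\Big\|\sum_jm_jX(j)\Big\|\le\|T'\|_\infty\Big(\sum_j|m_j|^2\Big)^{1/2}. \tag{6}$$

**Lemma III.2 (Margin-free covariance bounds).** Let $\rho(A_{22})\le1$, $\tau\ge4n_l^2$, and $\varepsilon=4n_l^2/\tau$.

(a) We have $\operatorname{tr}(\Sigma-I)\le\varepsilon$. In particular, $\langle\zeta,\zeta\rangle\preceq\varepsilon I$.

(b) Every random vector $Z\perp\mathcal Y[1-\tau,0]$ satisfies
$$\|\Psi\langle x(0),Z\rangle\|_\infty\le\sqrt\varepsilon\,\|T'\|_\infty\|\langle Z,Z\rangle\|^{1/2}.$$

(c) There is a decomposition $\beta=\beta_1+\beta_2$, with both terms orthogonal to $\mathcal Y[1-\tau,0]$, such that $\langle\beta_1,\beta_1\rangle\preceq I$, $\langle\beta_2,\beta_2\rangle\preceq\varepsilon I$, and
$$\|\Psi\langle x(0),\beta_1\rangle\|_\infty\le\frac{n_l}{\tau}\|T'\|_\infty,\qquad \|\langle v(k-\tau),\beta_1\rangle\|\le\frac{2n_l}{k}\quad(k\ge1). \tag{7}$$

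*Proof.* (a) Lemma A.1 with $H=A_{12}$ provides matrices $M_j$ with $\sum_j\|M_j\|_F^2\le\varepsilon$. By (4), modulo $\mathcal Y[-\tau,-1]$,
$$e(0)-v(0)\equiv A_{12}A_{22}^{\tau-1}x_l(-\tau)\equiv-\sum_{j=1}^{\tau-1}M_jv(-j).$$
The left side is orthogonal to $\mathcal Y[-\tau,-1]$, so its total variance is at most that of the right side.

(b) Apply Lemma A.1 with $H=a^*\Psi(w)J$, so that the $M_j$ are scalars. By (4),
$$X(0)\equiv\sum_{j=1}^{\tau-1}M_jX(-j)\pmod{\mathcal Y[1-\tau,0]}.$$
The right side has norm at most $\sqrt\varepsilon\|T'\|_\infty$ by (6). Take covariances with $Z$ and maximize over $a$ and $w$.

(c) Let $b_\infty(k)$ be the residual of $y(k)$ after projection on $\mathcal Y[k+1,\infty)$. These vectors are mutually orthogonal. Their covariance is the limit of $\tilde\Sigma$ as the order grows, so its determinant is at least $1$ by (F3). Put
$$\beta_1=\tilde\Sigma^{-1/2}b_\infty(-\tau),\qquad\beta_2=\beta-\beta_1.$$
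Then $\beta_1\perp\mathcal Y[1-\tau,\infty)$, while the entries of $\beta_2$ lie in that space. Hence $S=\langle\beta_1,\beta_1\rangle\preceq I$ and $\langle\beta_2,\beta_2\rangle=I-S$. By (F3) and (a),
$$\lambda_{\min}(S)\ge\det S\ge1/\det\Sigma\ge e^{-\varepsilon}\ge1-\varepsilon.$$

It remains to prove (7). For a unit vector $a'$, the variables $\eta(k)=a'^*\tilde\Sigma^{-1/2}b_\infty(k)$ are orthogonal and have norm at most $1$. Since $\eta(0)\perp\mathcal Y[1,\infty)$, (4) gives
$$h_k:=\langle X(k),\eta(0)\rangle=a^*\Psi(w)JA_{22}^{k-1}\langle x_l(1),\eta(0)\rangle,\qquad k\ge1.$$
Thus the $k\times k$ matrix with entries
$$h_{i+j}=\langle X(i),\eta(-j)\rangle,\qquad 1\le i\le k,\quad 0\le j<k,$$
has rank at most $n_l$. Its norm is at most $\|T'\|_\infty$ by (6). The sum along its antidiagonal is bounded by its nuclear norm, so $k|h_k|\le n_l\|T'\|_\infty$. Taking $k=\tau$ gives the first bound in (7).

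The same argument applies to the orthonormal sequence $a^*v(k+1)$ in place of $X(k)$, by the second line of (4). It gives $|\langle a^*v(k+1),\eta(0)\rangle|\le n_l/k$. This proves the second bound for $k\ge2$. The case $k=1$ follows from Cauchy–Schwarz. ∎

For the lower bounds, and again in Section IV, we need a pointwise estimate for symbols. It uses only the stability of the whole network, through
$$\kappa=\frac{2n}{1-\rho(A)}.$$
Every scalar $Z\in\mathcal Y[-\tau,0]+\operatorname{span}v(0)$ has an orthogonal expansion
$$Z=\sum_{i=0}^{\tau-1}g_iv(-i)+r\,x(-\tau), \tag{8}$$
where $g_i$ and $r$ are row vectors.

**Lemma III.3 (Pointwise bound on symbols).** For $|w|=1$, the row $r_w=r(I-wA)^{-1}$ satisfies
$$\|r_wx(0)\|\le\kappa\|rx(0)\|,\qquad|r_wB|^2\le2\kappa\|rx(0)\|^2.$$
Consequently, the symbol $g$ of (8) satisfies $\|g\|_\infty^2\le(\tau+2\kappa)\|Z\|^2$.

*Proof.* Stationarity gives $\|rx(0)\|^2=\|rAx(0)\|^2+|rB|^2$. So $rx(0)\mapsto rAx(0)$ is a well-defined contraction on a space of dimension at most $n$, and its spectrum is contained in that of $A$. Davies and Simon [16] proved that a $p\times p$ matrix $S$ satisfies
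$$\|(z-S)^{-1}\|\le\frac{\cot(\pi/4p)}{\operatorname{dist}(z,\operatorname{spec}S)}\qquad\text{for }|z|\ge\|S\|.$$
This gives the first bound. Since $wr_wA=r_w-r$,
$$|r_wB|^2=\|r_wx(0)\|^2-\|(r_w-r)x(0)\|^2\le2\|r_wx(0)\|\,\|rx(0)\|,$$
which gives the second. Finally, apply Cauchy–Schwarz to $g(w)=\sum_{i<\tau}g_iw^i+w^\tau r_wB$. ∎

We can now prove the main result.

**Theorem III.4 (Exact range and rate of consistency of the LSAR method).** Under Assumption II.1, the following hold for every $\tau\ge1$.

(i) If $\rho(A_{22})\le1$, then
$$\boxed{\;\mathcal E_\tau\le\frac{9\,n_l^2}{\tau}\,\|T'\|_\infty.\;} \tag{9}$$

(ii) With $\gamma=\|\Psi J\|_\infty\|\langle x_l(0),x_l(0)\rangle\|^{1/2}$,
$$\mathcal E_\tau\le\gamma\big(\|A_{22}^{\tau-1}\|+\|A_{22}^{\tau}\|\big).$$

(iii) The error satisfies
$$2\|T\|_\infty\,\mathcal E_\tau\ge\begin{cases}(\tau+2\kappa)^{-1}&\text{if }\rho(A_{22})=1,\\ \rho(A_{22})^2-1&\text{if }\rho(A_{22})>1.\end{cases}$$

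In particular, $\mathcal E_\tau\to0$ if and only if $\rho(A_{22})\le1$. For every network with $\rho(A_{22})=1$, the error is of exact order $1/\tau$.

*Proof.* (i) If $\tau<4n_l^2$, then (6) bounds each term of (5) by $\|T'\|_\infty$, and (9) follows. Otherwise, insert $\beta=\beta_1+\beta_2$ in (5) and use $\|\Theta\Sigma^{-1/2}\|_\infty\le1$. By Lemma III.2, the terms containing $\zeta$ and $\beta_2$ are each at most $\varepsilon\|T'\|_\infty$. Together with (7), this gives
$$\mathcal E_\tau\le\Big(2\varepsilon+\frac{n_l}\tau\Big)\|T'\|_\infty\le\frac{9n_l^2}{\tau}\|T'\|_\infty.$$

(ii) By (4) and the orthogonality relations in Proposition III.1,
$$\langle x(0),\zeta\rangle=JA_{22}^\tau\langle x_l(-\tau),\zeta\rangle,\qquad\langle x(0),\beta\rangle=JA_{22}^{\tau-1}\langle x_l(1-\tau),\beta\rangle.$$
Substitute these in (5) and apply Cauchy–Schwarz.

(iii) Let $\lambda$ be an eigenvalue of $A_{22}$ with $|\lambda|=\rho(A_{22})\ge1$. By (3), there is a unit vector $a$ with $G(1/\lambda)a=0$. The variable $Z=a^*(e(0)-v(0))$ has symbol $g=a^*(PG-I)$, which satisfies $g(0)=0$ and $g(1/\lambda)a=-1$.

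If $|\lambda|=1$, Lemma III.3 gives $\|Z\|^2\ge(\tau+2\kappa)^{-1}$. If $|\lambda|>1$, Cauchy–Schwarz gives $1\le\|Z\|^2\sum_{i\ge1}|\lambda|^{-2i}$, that is,
$$a^*(\Sigma-I)a=\|Z\|^2\ge|\lambda|^2-1. \tag{10}$$
In both cases, (F2) and $Q(0)=I$ imply
$$\|a^*G\|_2^2-\|a^*Q\|_2^2=\|a^*Q(\Sigma-I)^{1/2}\|_2^2\ge\|Z\|^2.$$
The left side is at most $2\|T\|_\infty\mathcal E_\tau$. ∎

**Remark III.5 (Comparison with the geometric bound).** Part (ii) implies (1) with $\bar\beta=0$ and $\tau_0=1$. It also gives $\mathcal E_\tau=0$ when $A_{22}^{\tau-1}=0$, which is the acyclic case of [1]. This geometric rate is the one expected from [3], [4]. The essential improvement is (9). It holds when latent eigenvalues approach the circle, merge, or form Jordan blocks on it, even though $\|A_{22}^\tau\|$ may then grow without bound. It is also independent of $n_m$. □

When latent nodes receive inputs, or when $\rho(A_{22})>1$, the same estimate describes what LSAR identifies in place of $T$.

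**Corollary III.6 (Arbitrary latent subnetworks and latent inputs).** Add a term $Ju_l(k)$ to the state equation in (2), with $(u_m,u_l)$ i.i.d., centered, and square integrable. Let $\iota$ be the innovation process of $y$, with covariance $W$. Write $y=G_o(\mathsf d)\iota$ and $T_o=wG_o$. Then, with no condition on $A_{22}$,
$$\big\|W^{-1/2}(\operatorname{plim}_{N\to\infty}T_{ye}-T_o)W^{1/2}\big\|_\infty\le\frac{9n_l^2}\tau\big\|W^{-1/2}T_o'W^{1/2}\big\|_\infty.$$

*Proof.* We have $W\succeq I$. The projection $\bar x(k)$ of $x(k)$ on $\mathcal Y(-\infty,k]$ satisfies
$$\bar x(k)=A\bar x(k-1)+K_o\iota(k),\qquad C\bar x=y,\qquad CK_o=I.$$
In the coordinates $(W^{-1/2}y,\ \bar x_l-J^TK_oy)$, this is a stable network of the form (2), with $n_l$ latent nodes and $v=W^{-1/2}\iota$. The bounds on $Q-G$ above use only second moments, so they apply to it. Its prediction error covariance tends to $I$ as $\tau\to\infty$, so (10) shows that its latent spectral radius is at most one. Now apply (9). ∎

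## IV. Identification from finitely many samples

This section bounds the error at a finite data length. The covariance of the regressors can become singular as $\tau$ grows, so we avoid any use of its smallest eigenvalue.

**Assumption IV.1.** The network is stationary, $\rho(A_{22})\le1$, and $\tau\ge\kappa^2$. The entries of $u_m(k)$ are independent, with sub-Gaussian norm at most $\mu$.

Since $\kappa\ge2(n_l+1)$, this implies $\tau-1\ge\max\{4n_l^2,2\kappa\}$. Below, $c$ denotes constants that depend at most on $\mu$.

### A. Sensitivity of the limiting model

**Lemma IV.2 (Uniform response to coefficient perturbations).** Under Assumption IV.1, there is a set $\Omega$ of at most $c\tau^2$ points of the circle such that every row polynomial $q$ of degree less than $\tau$ satisfies
$$\|qQ\|_\infty\le c\,n_l\sqrt\tau\,\|qG\|_2,\qquad\|qQ\|_\infty\le2\max_{w\in\Omega}|q(w)Q(w)|.$$

*Proof.* Normalize $\|qG\|_2=1$, let $Z(k)=q(\mathsf d)y(k)$, and expand $Z(0)$ as in (8). Fix $|w|=1$. Let $\Pi$ be the projection on the span of $\{v(k):k\le0\}$, and define
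$$U=\sum_{j\ge0}w^j\,\Pi Z(j)=\sum_{i=0}^{\tau-1}U_iv(-i)+r_wx(-\tau),$$
where
$$U_i=\sum_{j=i}^{\tau-1}w^{j-i}g_j+w^{\tau-i}r_wB.$$
Lemma III.3 gives $|U_i|^2\le\tau-i+2\kappa$ and $\|r_wx(-\tau)\|\le\kappa$. Hence $\|U\|^2\le3\tau^2$.

Since $\Pi y(k)=CA^kx(0)$ for $k\ge0$, we have $U\equiv q(w)\Psi(w)x(0)$ modulo $\mathcal Y[1-\tau,0]$. Multiplying (5) by $q(w)$ therefore gives
$$|q(w)Q(w)|\le|q(w)G(w)|+|\langle U,\zeta\rangle|+|\langle U,\beta_2\rangle|+|\langle U,\beta_1\rangle|.$$
The first term is at most $\sqrt{2\tau}$ by Lemma III.3. The next two are each at most $\sqrt{3\varepsilon}\,\tau=\sqrt{12\tau}\,n_l$ by Lemma III.2. By (7) and $\kappa\le\sqrt\tau$, the last is at most
$$\kappa+\sum_{k=1}^\tau\frac{2n_l}{k}\sqrt{k+2\kappa}\le c\,n_l\sqrt\tau.$$
This proves the first inequality.

Let $\mathcal F=\{qQ:\deg q<\tau\}$. By (F2) and $\Sigma\preceq2I$, every $f\in\mathcal F$ satisfies $\|f\|_\infty^2\le\Gamma\|f\|_2^2$ with $\Gamma=cn_l^2\tau$. For $f=qQ$, the divided difference
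$$f_w(s)=\frac{f(s)-f(w)}{s-w}=\frac{q(s)-f(w)P(s)}{s-w}\,Q(s)$$
also belongs to $\mathcal F$. Moreover,
$$\|f_w\|_2^2\le\frac1\pi\int_0^\infty\min\Big\{\|f'\|_\infty^2,\frac{\pi^2\|f\|_\infty^2}{\theta^2}\Big\}\,d\theta=2\|f\|_\infty\|f'\|_\infty.$$
Since $f_w(w)=f'(w)$, it follows that $\|f'\|_\infty\le2\Gamma\|f\|_\infty$. An equispaced grid with about $8\pi\Gamma\le c\tau^2$ points therefore serves as $\Omega$. ∎

### B. High-probability error bounds

**Lemma IV.3 (Concentration of sample covariances).** Under Assumption IV.1, let $Z_1,Z_2$ be real processes of dimensions $p_1,p_2$, with symbols of norm at most $\Lambda_1,\Lambda_2$. Suppose that $\langle Z_2(0),Z_2(0)\rangle\preceq I$, $t\ge p_1+p_2$, and $M\ge\Lambda_2^2t$. Then, with probability at least $1-e^{-t}$,
$$\Big\|\frac1M\sum_{k=1}^MZ_1(k)Z_2(k)^T-\langle Z_1(0),Z_2(0)\rangle\Big\|\le c\Lambda_1\sqrt{t/M}.$$

*Proof.* For unit vectors $a_i$, write $(a_i^TZ_i(k))_{k=1}^M=\mathcal L_i\mathbf v$, where $\mathbf v$ lists all input entries. Then $\|\mathcal L_i\|\le\Lambda_i$ and $\|\mathcal L_2\|_F\le\sqrt M$. So $H=\mathcal L_1^T\mathcal L_2$ satisfies $\|H\|\le\Lambda_1\Lambda_2$ and $\|H\|_F\le\Lambda_1\sqrt M$.

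The Hanson–Wright inequality [17], extended to infinite sequences by truncation, gives
$$|\mathbf v^TH\mathbf v-\mathbb E\,\mathbf v^TH\mathbf v|\le c\big(\|H\|_F\sqrt t+\|H\|t\big)\le c\Lambda_1\sqrt{Mt}$$
outside an event of probability $2e^{-5t}$. Take a union bound over $1/4$-nets of the two unit spheres, which involves at most $9^{p_1+p_2}$ pairs. ∎

**Theorem IV.4 (Finite-sample identification without a latent margin).** Under Assumption IV.1, there are constants $c_1,c_2$, depending only on $\mu$, with the following property. Let $\delta\in(0,1)$, $\ell=n_m+\log(\tau/\delta)$, and $N\ge c_1n_l^2\tau^2\ell$. With probability at least $1-\delta$, the LSAR model is unique and stable, and
$$\|T_{ye}-T\|_\infty\le2\mathcal E_\tau+c_2n_l^2\|T\|_\infty\Big(\sqrt{\frac{\tau\ell}N}+\frac{\tau^2\ell}N\Big), \tag{11}$$
$$\|\hat A_0-A_{11}\|\le\mathcal E_\tau+c_2n_l\sqrt{\ell/N}. \tag{12}$$

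*Proof.* Let $Y(k)$ stack $y(k-1),\dots,y(k-\tau)$, let $R$ be its covariance, and put $\phi(k)=R^{-1/2}Y(k)$. Let $\hat R$ and $\hat S$ be the averages of $\phi(k)\phi(k)^T$ and $e(k)\phi(k)^T$ over $\tau<k\le N$. Their expectations are $I$ and $0$. Define
$$V(w)=R^{-1/2}[I\;\;wI\;\cdots\;w^{\tau-1}I]^TQ(w).$$
When $\hat R$ is invertible, the normal equations give
$$D:=(P-\hat P)Q=w\hat S\hat R^{-1}V=w\big(\hat SV-\hat S\hat R^{-1}(\hat R-I)V\big). \tag{13}$$

We first collect deterministic bounds. For a unit vector $a$, the row $a^*V$ has the form $qQ$ with $\|qG\|_2=1$. Hence $\|V\|_\infty\le cn_l\sqrt\tau$ by Lemma IV.2. By Lemma III.3, the symbol of $\phi$ has norm at most $\sqrt{2\tau}$. Applying that lemma to $e-v$ and using Lemma III.2(a), the symbol of $e$ has norm at most $1+\sqrt{2\tau\varepsilon}\le4n_l$.

By block inversion of $R$, the vector $V(0)^T\phi(k)$ is the forward residual of order $\tau-1$ at time $k-1$, multiplied by the inverse of its covariance. So its symbol also has norm at most $4n_l$, and $\|V(0)\|\le1$.

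Now apply Lemma IV.3, with $t=c\tau\ell$, to the pairs $(\phi,\phi)$, $(e,\phi)$, and $(V(0)^T\phi,\phi)$. Apply it also, with $t=c\ell$, to the pairs $(e,E^T\phi)$, where $E$ is the real or imaginary part of $V(w)/\|V(w)\|$ and $w\in\Omega\cup\{0\}$. For $c_1$ large, with probability at least $1-\delta$,
$$\|\hat R-I\|\le c\tau\sqrt{\ell/N}\le\tfrac12,\qquad\|\hat S\|+\|(\hat R-I)V(0)\|\le cn_l\sqrt{\tau\ell/N},$$
$$\|\hat SV(w)\|\le cn_l\|V(w)\|\sqrt{\ell/N}\qquad(w\in\Omega\cup\{0\}).$$

On this event, (13) and the grid inequality of Lemma IV.2, applied to the rows $a^*\hat SV$, give
$$\|D\|_\infty\le cn_l^2\Big(\sqrt{\frac{\tau\ell}N}+\frac{\tau^2\ell}N\Big)\le\frac12.$$
The last step uses $\tau\ge4n_l^2$ and a large enough $c_1$. By the maximum principle, $\hat P=(I-D)P$ is invertible on the closed disc, so the model is stable. The identity
$$\hat P^{-1}-G=(Q-G+GD)(I-D)^{-1}$$
then proves (11).

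For (12), note that $G'(0)=A_{11}$ and $\hat A_0=Q'(0)+D'(0)$. Cauchy's estimate gives $\|Q'(0)-G'(0)\|\le\mathcal E_\tau$. By (13) and the lower bound on $N$,
$$\|D'(0)\|\le cn_l\sqrt{\ell/N}+cn_l^2\tau\ell/N\le cn_l\sqrt{\ell/N}.\qquad∎$$

**Remark IV.5 (Choice of the model order).** Fix $\delta$, $\mu$, $n$, an upper bound on $\|T'\|_\infty$, and an upper bound less than one on $\rho(A)$. Since $\|T\|_\infty\le\|T'\|_\infty$, (9) gives the following rates uniformly over all such networks with $\rho(A_{22})\le1$.

- The order $\tau\asymp(N/\log N)^{1/3}$ gives $H_\infty$ error $O((\log N/N)^{1/3})$.
- An order equal to a small multiple of $\sqrt{N/\log N}$ recovers the direct links $A_{11}$ with error $O(\sqrt{\log N/N})$.

We do not claim that the exponent $1/3$ is optimal. □

## V. Examples

The examples have one manifest node. Any stable scalar $T$ of McMillan degree $d+1$ with $T(w)=w+O(w^2)$ arises from (2) with $n_l=d$. To see this, take a minimal realization and use the basis formed by $B$ and a basis of $\ker C$.

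**Example V.1 (A hidden integrator).** Let
$$A=\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.$$
Then $A^2=0$ and $A_{22}=1$, so (1) does not apply. Here $G=1-w$ and $P=\sum_{k=0}^\tau\big(1-\frac k{\tau+1}\big)w^k$. Evaluating the error at $w=1$ and using (9),
$$\frac2{\tau+2}\le\mathcal E_\tau\le\frac{27}\tau.\qquad□$$

**Example V.2 (The factor $n_l^2$ is necessary).** For every $d\ge1$, there is a network with $n_l=d$ and $\rho(A_{22})=1$ such that
$$\liminf_{\tau\to\infty}\tau\mathcal E_\tau\ge\tfrac17\,n_l^2\|T'\|_\infty. \tag{14}$$
Example V.1 covers $d=1$. For $d\ge2$ and $0<\alpha<1$, take
$$G=(1-w)^2f^{d-2},\qquad f=\frac{1-w}{1-\alpha w}.$$
Then $T$ has degree $d+1$, and (3) shows that all eigenvalues of $A_{22}$ equal $1$. We have $\|f\|_\infty=2/(1+\alpha)$ and
$$T'=(1-4w+3w^2)f^{d-2}-(d-2)(1-\alpha)wf^{d-1}.$$
As $\alpha\to1$, it follows that $\limsup\|T'\|_\infty\le8$. Dominated convergence gives $\|G\|_2\to\sqrt6$.

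Fix $\alpha$. We verify the classical bound $\liminf\tau(\Sigma-1)\ge d^2$ (cf. [7]). Write $PG=1+\sum_{k\ge1}g_kw^k$, so that $\sum g_k^2=\Sigma-1$. Since $PG$ has a zero of order $d$ at $1$, every polynomial $p$ of degree less than $d$ satisfies
$$-p(0)=\sum_{k\ge1}g_k\,p(k/\tau).$$
The state covariance is positive definite by minimality. Hence (8) gives $|g_{\tau+i}|\le c_A\sqrt{\Sigma-1}\,\|A^i\|$, with $c_A$ independent of $\tau$. By Cauchy–Schwarz,
$$|p(0)|^2\le(\Sigma-1)\,\tau\Big(\int_0^1|p|^2+o(1)\Big).$$
Expanding in Legendre polynomials, the maximum of $|p(0)|^2/\int_0^1|p|^2$ is $\sum_{j<d}(2j+1)=d^2$. This proves the bound.

Finally, (F2) gives
$$\mathcal E_\tau\ge\|G\|_2-\|Q\|_2=\|G\|_2(1-\Sigma^{-1/2}),$$
so $\liminf\tau\mathcal E_\tau\ge d^2\|G\|_2/2$. Since $\sqrt6/16>1/7$, (14) holds for $\alpha$ close to $1$. □

**Example V.3 (The derivative is necessary).** Let $G=(1-w)/(1-\alpha w)$ with $0<\alpha<1$, so that $n_l=1$ and $\|T\|_\infty\le2$. As $\alpha\to1$, the covariances of $y$ tend to those of white noise. Thus $Q\to1$ for each fixed $\tau$, while $G(1)=0$, and $\liminf_{\alpha\to1}\mathcal E_\tau\ge1$. Therefore $\|T'\|_\infty$ cannot be replaced in (9) by any multiple of $\|T\|_\infty$. □

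## VI. Conclusions

For a stable network whose latent nodes receive no input, the LSAR method identifies the manifest transfer function exactly when $\rho(A_{22})\le1$. On that whole range its limiting error is at most $9n_l^2\|T'\|_\infty/\tau$, with optimal dependence on $n_l$ and $\tau$. The finite-sample bounds are likewise free of the latent stability margin. The best constant in (9) and the optimal finite-sample rate of the LSAR method at $\rho(A_{22})=1$ are not determined here.

## Appendix

**Lemma A.1.** Let $F\in\mathbb C^{d\times d}$ satisfy $\rho(F)\le1$, let $H\in\mathbb C^{r\times d}$, and let $\tau\ge4d^2$. There are matrices $M_j\in\mathbb C^{r\times r}$ such that
$$HF^{\tau-1}=\sum_{j=1}^{\tau-1}M_jHF^{\tau-1-j},\qquad\sum_j\|M_j\|_F^2\le\frac{4d^2}\tau.$$

*Proof.* Let $s=\lceil\tau/d\rceil$, $\nu=s-1$, and $\chi=4^{1/s}$. We first recall the construction of a scalar polynomial $h$ with
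$$\deg h\le\nu,\qquad h(0)=1,\qquad h(1)=0,\qquad\|h\|_\infty\le\chi$$
(see [11], [12]). Put $\sigma=\cos(\pi/2s)$ and $\varphi(\theta)=\arccos(\sigma\cos(\theta/2))$. The parity and leading coefficient of the Chebyshev polynomial of degree $s$ show that
$$f(e^{i\theta})=2\sigma^{-s}e^{is\theta/2}\cos s\varphi(\theta)$$
defines a monic polynomial of degree $s$. Since $|\varphi'|\le1/2$,
$$|f'(e^{i\theta})|=2s\sigma^{-s}\big|\tfrac i2\cos s\varphi-\varphi'\sin s\varphi\big|\le s\sigma^{-s}.$$
Also $f'(1)=0$, because $\cos s\varphi(0)=\varphi'(0)=0$. Take $h(w)=w^{\nu}f'(1/w)/s$. The function $-x^{-2}\log\cos x$ increases on $(0,\pi/4]$, which gives $\sigma^{-s}\le\chi$.

We now eliminate the eigenvalues of $F$ one at a time. Let $F\xi=\lambda\xi$ with $\xi\ne0$, and let $\Pi$ be the orthogonal projection on the span of $H\xi$. Set
$$U(w)=I+(h(\lambda w)-1)\Pi=\sum_{j=0}^\nu U_jw^j,\qquad H_1=\sum_{j=0}^\nu U_jHF^{\nu-j}.$$
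Then $H_1\xi=\lambda^\nu h(1)H\xi=0$. So $(H_1,F)$ descends to the quotient $\mathbb C^d/\operatorname{span}\xi$, where we repeat the construction. After $d$ steps, multiplying each new factor on the left, we obtain a polynomial $p=\sum p_jw^j$ with
$$p_0=I,\qquad\deg p\le d\nu\le\tau-1,\qquad\sum_{j=0}^{d\nu}p_jHF^{d\nu-j}=0.$$
Multiplying on the right by $F^{\tau-1-d\nu}$ gives the required identity with $M_j=-p_j$.

Since $|\lambda|\le1$, each factor satisfies $U^*U\preceq I+(\chi^2-1)\Pi$ on the circle, and $\Pi$ has rank at most one. Hence, for any matrix $M$,
$$\|UM\|\le\chi\|M\|,\qquad\|UM\|_F^2\le\|M\|_F^2+(\chi^2-1)\|M\|^2.$$
By induction, $\|p(w)\|_F^2\le r+\chi^{2d}-1$ on the circle. Parseval's identity now gives
$$\sum_{j\ge1}\|p_j\|_F^2\le\chi^{2d}-1\le16^{d^2/\tau}-1\le\frac{4d^2}\tau.$$
The last step uses the convexity bound $16^x-1\le4x$ on $[0,1/4]$. ∎
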